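# Time Delay Fluctuations in Chaotic Scattering: Almost Every Planar No-Eclipse Billiard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet scattering by three or more smooth planar obstacles of positive curvature satisfying the no-eclipse condition. Our results hold for almost every shape, with respect to a product measure on the Fourier coefficients of the boundaries. We prove that at all large real wave numbers $k$ the fluctuating time delay equals, up to a vanishing error, a sum over periodic orbits with about $(\log\log k)^{3/2}$ reflections or fewer. The time delay has an explicit limit law, and the diagonal approximation for its autocorrelation function is exact as $k\to\infty$. The singularities of this function nearest to the real axis are those of the random matrix formula, with the classical escape rate as the width. If the trapped set has dimension $2\delta+1>2$, the remainder in the Weyl law for the scattering phase has maximal order exactly $(\log k)^{1-1/(2\delta)+o(1)}$.

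## 1. Introduction

The time a wave spends near a scatterer can be read from the scattering matrix $S(k)$ [1]. At unit speed, the scattering phase and the total time delay are

$$\sigma(k)=\frac1{2\pi i}\log\det S(k),\qquad Q(k)=2\pi\sigma'(k).$$

When the classical motion is chaotic, $Q$ consists of a smooth part and an irregular part $Q_{fl}$. The basic characteristic of the latter is its autocorrelation function $C_Q(\varepsilon)$.

Lehmann, Savin, Sokolov and Sommers [2] computed this function in a random matrix model. For many channels and strongly overlapping resonances their result becomes, in the present normalization,

$$C_Q(\varepsilon)=4\,\frac{\Gamma^2-\varepsilon^2}{(\Gamma^2+\varepsilon^2)^2}.\tag{1}$$

There $\Gamma$ is the gap in the distribution of resonance widths, which they did not expect to be connected with the classical escape rate. Eckhardt [3] had conjectured the same shape from periodic orbits, with $\Gamma$ equal to the escape rate. A matrix model has no classical dynamics, so this conjecture has to be tested on an actual wave equation.

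The periodic orbit approach goes back to Balian and Bloch [4] and has since been developed much further [5]. It remains heuristic. If the trapped set has dimension $2\delta+1$, the orbit sum converges absolutely at real $k$ only for $\delta<1/2$. Moreover, interference between different orbits has to be discarded or assumed to take a particular form. The case $\delta>1/2$ occurs in the standard example: numerically, it holds for three unit discs whose centres are less than about $2.8$ apart [6]. These discs do not eclipse one another if the distance exceeds $4/\sqrt3\approx2.31$.

Rigorous work has concentrated on the Weyl law for $\sigma$. For planar obstacles whose periodic rays have measure zero, the remainder is $o(k)$; see [7] and the account in [8]. For metric scattering, Dyatlov and Guillarmou [9] obtained power savings, namely $O(k^{\delta+o(1)})$ when the curvature near the trapped set is $-1$. They also showed that the remainder on some arithmetic surfaces with $\delta>3/4$ does reach a power of $k$. Hyperbolicity alone therefore cannot make the fluctuations small. For hyperbolic surfaces with $\delta<1/2$ there is a convergent exact formula [9].

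We study planar obstacles of positive curvature satisfying the no-eclipse condition, and prove the following for almost every shape in the sense of sec. 2.

* A short periodic orbit sum gives $Q_{fl}(k)$ at every large real $k$, without smoothing and for any value of $\delta$ (Theorem 1).
* $Q_{fl}$ has a limit law, and $C_Q$ equals the diagonal sum. Its leading singular part is exactly (1), with $\Gamma$ the classical escape rate (Theorem 2).
* If $\delta>1/2$, both $Q_{fl}$ and the Weyl remainder have maximal order $(\log k)^{1-1/(2\delta)+o(1)}$, with either sign (Theorem 3).

The last statement is the counterpart of the exponent conjectured by Montgomery [10] for extreme values of $\log\zeta(s)$, with $1/(2\delta)$ in the role of $\operatorname{Re}s$.

Several ingredients have earlier sources. The long-time WKB estimates follow Ikawa and Nonnenmacher–Zworski [11]. Generic or random actions were used for expanding maps by Tsujii and Gossart [12]. Our count of interfering orbits is related to the orbit clusters of Gutkin and Osipov [13]. High moments and Riesz products are familiar tools for $\zeta$ [10, 14]. The main new geometric step is a quantitative form of the theorem of Petkov and Stoyanov [15] that generic periodic rays have no common reflection points. The lack of quantitative results on generic length spectra is discussed in [16].

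The model is described in sec. 2. In sec. 3 we express the time delay through ray sums. Section 4 treats the separation of reflection points, and sec. 5 the averaging over shapes. The theorems are stated and proved in secs. 6 and 7, and sec. 8 is a summary.

## 2. The Obstacle Model

Let $O_1,\dots,O_J\subset\mathbb R^2$, $J\ge3$, be compact convex sets with $C^\infty$ boundaries of positive curvature. We impose Dirichlet conditions and the *no-eclipse condition*

$$O_i\cap\operatorname{conv}(O_j\cup O_l)=\emptyset,\qquad i\notin\{j,l\}.\tag{2}$$

Let $h_j$ be the support function of $O_j$. The boundary point with outer normal $\nu(\alpha)=(\cos\alpha,\sin\alpha)$ is $X(\alpha)=h_j\nu+h_j'\nu'$.

Starting from any such configuration $h^0$, put

$$h_j(\alpha)=h_j^0(\alpha)+\theta_{j0}+\sum_{m\ge1}(\theta_{jm}\cos m\alpha+\theta'_{jm}\sin m\alpha).\tag{3}$$

The coefficients are independent. Those of index $m$ have density $\varrho_m^{-1}\rho(t/\varrho_m)$, where $\rho\in C_c^\infty(-1,1)$ is a probability density and

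$$\varrho_m=\varrho\, e^{-\log^2(m+1)}.$$

"Almost every" refers to this measure, which is of the type used in [17]. The shape is chosen once and does not depend on $k$.

All shapes in the cube $|\theta_{jm}|,|\theta_{jm}'|\le\varrho_m$ are uniformly $C^\infty$. We take $\varrho>0$ so small that the radii of curvature stay positive and the obstacles stay in the interiors of fixed compact convex sets $U_j$ satisfying (2). By compactness there is $c_0>0$ with the following property. If a broken line passes through $U_j,U_i,U_l$, $i\notin\{j,l\}$, then its unit directions before and after the middle vertex satisfy

$$|e_{out}-e_{in}|\ge2c_0.\tag{4}$$

The letters $c,C$ denote positive constants that may change from line to line.

A *word* is a sequence of obstacle labels with neighbouring letters different. An *open word* of length $n$ is $(w_0,\dots,w_n)$, taken with end points $X(y)\in\partial O_{w_0}$ and $X(x)\in\partial O_{w_n}$. A *closed word* of length $n$ is an $n$-periodic sequence. The set of these is $W_n$.

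Minimize the length of the broken line over the free vertices $X_i\in O_{w_i}$. This is a convex problem. By (4), each free vertex of a minimizer lies on the boundary and satisfies

$$e_{out}-e_{in}=2\cos\varphi_i\,\nu(\alpha_i),\qquad\cos\varphi_i\ge c_0 .$$

Conversely, this reflection law implies minimality. The minimizer is unique, since the midpoint of two different ones would have an interior vertex. We call it the trajectory of $w$ and denote its length by $\ell_w$.

Let $d_i$ be the segment lengths, $\kappa_i$ the curvatures, and $\xi_i$ the arclength displacements multiplied by $\cos\varphi_i$. The Hessian of the length is

$$\langle H_w\xi,\xi\rangle=\sum_i\frac{2\kappa_i}{\cos\varphi_i}\xi_i^2+\sum_i\frac{(\xi_i+\xi_{i+1})^2}{d_i},$$

with $\xi=0$ at fixed ends. Its spectrum lies in $[c,C]$. Define

$$A_w=\Big(\det H_w\prod_i d_i\Big)^{-1/2}.$$

For closed words, Hill's formula [18] gives $A_w=|\det(I-P_w)|^{-1/2}\asymp\Lambda_w^{-1/2}$. Here $P_w$ is the linearized return map and $\Lambda_w\ge e^{cn}$ is its spectral radius.

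Below, a *derivative* is a partial derivative of fixed positive order in $x$, $y$ and the coefficients of index $m\le D$. Constants may depend on the order. If no coefficient is differentiated, take $D=1$.

**Lemma 1.** *The following hold uniformly over words and shapes.*

*(a) Derivatives of each vertex are $O(D^C)$. Derivatives of $\ell_w$, of $\log A_w$ and of the entries of $H_w^{-1}$ are $O((nD)^C)$. First derivatives of $\log A_w$ are $O(nD^C)$.*

*(b) A variation $G$ of the support functions changes $\ell_w$ to first order by $-\sum_i2\cos\varphi_i\,G(\alpha_i)$, plus end terms bounded by $|G|+|G'|$ at $x$ and $y$.*

*(c) If an open word $w$ is made into $w'\in W_{n+2}$ by adding one letter, then $A_w\asymp A_{w'}$.*

*(d) Suppose two trajectories have two consecutive vertices within distance $\eta$ of each other. If $C^r\eta\le c$, their next $r$ letters agree, as far as both are defined.*

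*Proof.* The matrix $H_w$ couples only neighbours. The Neumann series in $I-H_w/C$ therefore shows that the entries of $H_w^{-1}$ decay exponentially with the distance between the indices. In particular $H_w^{-1}$ is uniformly bounded on $\ell^\infty$. Differentiating the reflection equations expresses $H_w$ applied to the highest derivative through lower derivatives at neighbouring vertices. Induction gives the first assertion of (a). The others follow by differentiating the inverse and the logarithm of the determinant.

Part (b) follows from stationarity and $\langle\delta X,\nu\rangle=G$.

For (c), moving the end points moves the $i$-th vertex by $O(e^{-ci}+e^{-c(n-i)})$. So $H_w$, enlarged by a $3\times3$ identity block, differs from $H_{w'}$ by $O(1)$ in trace norm. Their determinants are thus comparable, and so are the products of the $d_i$.

For (d), the two outgoing rays are $C\eta$-close. They meet the same obstacle, since otherwise a limiting line would meet three of the $U_j$. They enter it at $C\eta$-close points because $\cos\varphi\ge c_0$. Now iterate. ∎

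We also use standard facts of thermodynamic formalism [19, 20]. The quantities $\ell_w$ and $\log\Lambda_w$ are Birkhoff sums of positive Hölder functions on a mixing shift. Writing $P$ for the pressure, define $\delta$ and $\Gamma$ by

$$P(-\delta\log\Lambda)=0,\qquad P(\Gamma\ell-\log\Lambda)=0.$$

Then $0<\delta<1$, the trapped set of the flow has Hausdorff dimension $2\delta+1$, and $\Gamma>0$ is the classical escape rate. The sum $\sum_{W_n}A_w^q$ decays exponentially in $n$ for $q>2\delta$. The number of primitive orbits with $\Lambda\le Y$ is $Y^{\delta+o(1)}$.

## 3. Time Delay and Multiple Scattering

In this section the shape is fixed. Let $\sigma_j$ be the scattering phase of $O_j$ alone, and put

$$\sigma_{fl}=\sigma-\sum_j\sigma_j,\qquad Q_{fl}=2\pi\sigma_{fl}'.$$

Each $\sigma_j$ has a differentiable asymptotic expansion ([21]; see [8, §1.1] for the planar form). With $O=\bigcup O_j$, this gives

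$$\sigma(k)=-\frac{|O|}{4\pi}k^2-\frac{|\partial O|}{4\pi}k+\sigma_{fl}(k)+O(1),\qquad Q(k)=-|O|k-\frac{|\partial O|}2+Q_{fl}(k)+o(1).\tag{5}$$

Define an operator $\mathcal M(k)$ on $L^2(\partial O)$ with zero diagonal blocks. For $i\ne j$, let $-\mathcal M_{ij}u$ be the restriction to $\partial O_i$ of the outgoing Helmholtz solution outside $O_j$ with boundary value $u$. Then $I-\mathcal M$ is the single layer operator multiplied by the inverse of its block diagonal part. By [22, Theorems 1.6 and 1.7],

$$\sigma_{fl}(k)=-\frac1\pi\operatorname{Im}\log\det(I-\mathcal M(k)).\tag{6}$$

We need three classical facts about scattering by one convex obstacle [23]. Let $e$ and $d$ be the direction and length of the segment from $X(y)$ to $X(x)$. Put $\cos\varphi_y=\langle e,\nu(y)\rangle$ and $\cos\varphi_x=-\langle e,\nu(x)\rangle$.

1. The kernel $\mathcal M_{ij}(x,y)$ is smooth. It and each of its derivatives in $x,y,k$ are bounded by a power of $k$.
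2. Its semiclassical wave front relation is compact. It only joins the tangential component of $e$ at $y$ to that at $x$, and only where $\cos\varphi_y\ge0$.
3. On compact subsets of $\{\cos\varphi_y>0\}$, the kernel with respect to arclength has the differentiable expansion

$$\mathcal M_{ij}(x,y)\sim-\Big(\frac k{2\pi i}\Big)^{1/2}e^{ikd}\sum_{m\ge0}k^{-m}b_m,\qquad b_0=\frac{\cos\varphi_y}{\sqrt d}.\tag{7}$$

Each $b_m$ is a smooth function of finite jets of the boundaries at $x,y$. Indeed, by fact 2 one may first cut off to non-glancing directions. There the Dirichlet-to-Neumann map is pseudodifferential, with a locally computed symbol whose leading term is $ik\cos\varphi_y$. Green's formula and the Hankel asymptotics then give (7).

Let $\chi$ be smooth, equal to $0$ below $c_0/4$ and to $1$ above $c_0/2$. Let $T$ have the kernel $\chi(\cos\varphi_x)\chi(\cos\varphi_y)\mathcal M(x,y)$. This is a form of Bogomolny's transfer operator [24]. The mixed derivative of $d$ does not vanish on its support, so $\|T\|\le C$.

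**Proposition 2.** *There are amplitudes $a_{w,m}$ with the following properties. For every $B$ and $L$ there is $N$ such that, for $1\le n\le B\log k$,*

$$\mathcal M^{n+2}=\mathcal MT^n\mathcal M+O(k^{-L}),\tag{8}$$

$$T^n(x,y)=\Big(\frac k{2\pi i}\Big)^{1/2}\sum_{w\ \mathrm{open}}e^{ik\ell_w}\sum_{m<N}k^{-m}a_{w,m}+O(k^{-L}),\tag{9}$$

$$\operatorname{tr}\mathcal M^n=\sum_{w\in W_n}e^{ik\ell_w}\sum_{m<N}k^{-m}a_{w,m}+O(k^{-L}).\tag{10}$$

*Formula (10) may be differentiated once in $k$. For closed words $a_{w,0}=(-1)^nA_w$. For fixed $m$, and uniformly over shapes, $a_{w,m}=O(n^CA_w)$ and its derivatives are $O((nD)^CA_w)$.*

*Proof.* We first remove $R=\mathcal M-T$. If $Y,Y'$ are any of $\mathcal M,T,R$, then $YRY'$ has a kernel that is $O(k^{-\infty})$ with all derivatives. To see this, note that a point of the composed wave front relation gives three segments whose tangential components agree at the two junctions. By (4), both junctions are mirror reflections with $\cos\varphi\ge c_0$. But $R$ vanishes near such a middle segment. The same argument for a closed path of two segments gives $\operatorname{tr}RY=O(k^{-\infty})$.

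Expand $\mathcal M(T+R)^n\mathcal M$ and, for $n\ge3$, $\operatorname{tr}(T+R)^n$. A term with $s\ge1$ factors $R$ contains at least $s/5$ disjoint triples centred at an $R$. For any $L'$ and large $k$ it is therefore bounded by $C^nk^{C(s+2)-L's/5}$, with $C$ independent of $L'$. This proves (8) and allows us to replace $\mathcal M$ by $T$ in (10).

Next fix a word and apply stationary phase in all free vertices to the corresponding product of blocks of $T$. The only possible critical point on the support is the trajectory of $w$. This defines $a_{w,m}$, and (7) gives the stated value of $a_{w,0}$.

By the explicit formula [25, Theorem 7.7.5], $a_{w,m}/A_w$ is a sum of $O(n^{C})$ products with a bounded number of factors. The factors are of four kinds:

* entries of the inverse Hessian;
* derivatives of segment lengths;
* derivatives of the $b_l$ divided by $b_0$, on segments between free vertices;
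* derivatives of the cut-off amplitudes on the two end segments.

Between free vertices the cutoff equals $1$ and $b_0\ge c$. Lemma 1(a) now gives the amplitude bounds.

It remains to control the remainders as $n$ grows. Apply one more block of $T$ to the $N$-term expansion for $w$. This is a one-dimensional integral with phase $d(x,z)+\ell_w(z,y)$. By Lemma 1(a) the $z$-derivatives of the phase are bounded uniformly in $w$, since the first derivative involves only the segments at $z$.

Being a partial minimum of a convex function, $\ell_w$ is convex in its end points, regarded as points of the plane. Hence the second arclength derivative of the phase is at least

$$\kappa(z)(\cos\varphi_{in}+\cos\varphi_{out})\ge c$$

on a fixed neighbourhood of the support. Stationary phase thus applies with uniform constants, and the error is at most $C_NC^nk^{1/2-N}$. Its coefficients are those of the extended word, by uniqueness of asymptotic expansions at fixed $w$.

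Later blocks multiply the error by at most $C^n$ in $L^2$, and passing to the supremum norm costs $Ck^{1/2}$. The base $C$ is independent of $N$. Summing over steps and words gives (9). One more integration, with the phase $\ell_w(z,z)$, gives (10) in the same way.

Finally, (8) gives $\|\mathcal M^n\|\le C^nk^C$. So the second $k$-derivative of the error in (10) is $O(k^{C(B)})$, with an exponent independent of $N$. Interpolating between the error and its second derivative, and increasing $N$, bounds the first derivative. ∎

## 4. Separation of Reflection Points

A deformation of the boundary distinguishes two orbits most simply when they are reflected at different points. Hyperbolicity separates orbits only in phase space, so a further argument is needed.

A *corner* is a periodic word $(w_i)_{i\in\mathbb Z}$, identified with its reversal $(w_{-i})$. It has a reflection point, the vertex $X_0$, and two neighbouring corners, obtained by shifting by $\pm1$. The two neighbours may coincide.

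**Proposition 3.** *For large $r$, the following holds outside a set of shapes of probability at most $e^{-r^2}$. Any two distinct corners of period at most $r$ on the same obstacle have normal angles differing by at least $\exp(-r^{C\sqrt r})$.*

*Proof.* There are at most $C^r$ pairs of orbits, so fix one pair, possibly equal. It has at most $2r$ corners.

*Choice of scale.* Put $\eta_j=\exp(-r^{3j+3})$. Link two corners on the same obstacle if their angles differ by at most $\eta_j$, and call the connected components $j$-clusters. Let $e_j$ be the number of corners minus the number of $j$-clusters. Then $2r\ge e_0\ge e_1\ge\cdots$. We must bound the probability that $e_{j_*}\ge1$, where $j_*=\lceil C\sqrt r\rceil$.

On this event, some $j<j_*$ satisfies

$$b:=e_j-e_{j+1}<c_1\sqrt{e_{j+1}},\qquad c_1=\frac1{10\sqrt J}.\tag{11}$$

Otherwise $\sqrt{e_j}\ge\sqrt{e_{j+1}}+c_1/3$ at every step, contradicting $e_0\le2r$ if $C$ is large.

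Write $\eta=\eta_{j+1}=\eta_j^{r^3}$, and call the $(j+1)$-clusters *nodes*. Mark one node in each $j$-cluster. If there are $V$ nodes, exactly $b$ are unmarked. The index $j$, the two partitions and the marking form a *diagram*. There are at most $r^{Cr}$ diagrams. Fix one that occurs for some shape. It has two properties.

(i) Distinct corners in one node have no neighbouring node in common. Otherwise, after a choice of orientations, Lemma 1(d) makes their words agree in $r^2$ consecutive places. The words have a common period at most $r^2$, so they coincide.

(ii) A corner is determined by its obstacle and its two neighbouring nodes. Indeed, Lemma 1(a) for words of length two shows that two such corners have $O(r\eta)$-close vertices. The argument for (i) then applies.

*Counting equations.* Give each node $v$ free variables $\alpha_v\in S^1$ and $X_v$ in the appropriate set $U_i$. For each corner in $v$, with neighbouring nodes $u,u'$, impose the approximate reflection law

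$$\big|\arg(X_u-X_v)+\arg(X_{u'}-X_v)-2\alpha_v\big|\le Cr\eta\pmod{2\pi}.\tag{12}$$

Let $\mathcal Z$ be the set of solutions.

Subtracting (12) for two corners in one node gives a relation among at most five points, with no $\alpha_v$. By (i), it confines any one of its neighbour variables, the others being fixed, to a set of area $O(r\eta)$.

Select such relations successively. Require each new one to contain a neighbour variable, its *pivot*, that is absent from all those already selected. Suppose this stops after $s$ steps. Then all neighbours of corners in nodes with several corners lie among at most $5s$ nodes. There are at least $e_{j+1}$ such corners, so (ii) gives $e_{j+1}\le25Js^2$. By (11), $s\ge2b+1$.

Integrate first over the $\alpha_v$, using one inequality (12) for each, and then over the pivots in reverse order. This gives

$$\operatorname{vol}\mathcal Z\le C^V(Cr\eta)^{V+s},\qquad s\le V\le2r.\tag{13}$$

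*Probability of the diagram.* Fix marked angles that are $\eta_j/2$-separated on each obstacle. We claim that the random points $X(\alpha_v)$, $v$ marked, have joint density at most $\eta_j^{-Cr^2}$.

These points are rotations of the pairs $(h(\alpha_v),h'(\alpha_v))$. For $m$ marked angles on one obstacle, the functions

$$\big(t_1+t_2\sin(\alpha-\alpha_v)\big)\prod_{u\ne v}\sin^2\frac{\alpha-\alpha_u}2$$

solve the Hermite interpolation problem in degree $m$. So the map from the $2m+1$ lowest Fourier coefficients to these $2m$ data has a right inverse of norm at most $\eta_j^{-Cm}$. By the Cauchy–Binet formula, one of its maximal minors has modulus at least $\eta_j^{Cm^2}$. Condition on all coefficients outside that minor. The remaining ones have joint density at most $e^{Cr\log^2r}$, and the claim follows.

For a given shape, let $Y$ be the measure of the set of all angles $\alpha_v$ and unmarked points $X_v$ for which two conditions hold: the marked angles are separated as above, and setting $X_v=X(\alpha_v)$ at marked nodes gives a point of $\mathcal Z$. By Fubini's theorem,

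$$\mathbb EY\le\eta_j^{-Cr^2}\operatorname{vol}\mathcal Z.$$

If the diagram occurs, then $Y\ge\eta^{V+2b}$. To see this, choose a corner in each node and vary its data by at most $\eta$. By (13), the diagram has probability at most

$$\eta_j^{-C'r^2}\eta^{s-2b}\le\eta_j^{r^3-C'r^2}\le e^{-r^3}.$$

Summing over diagrams and pairs of orbits completes the proof. ∎

## 5. The Moment Method

We first localize in the space of shapes. Fix a rational $q\in[1,2]$. By Lemma 1(a), a sufficiently small change of finitely many coefficients, together with an arbitrary change of the rest, alters all $n^{-1}\log A_w$ as little as we wish.

The set $\{2\delta<q\}$ is therefore covered by countably many sets $\{\omega_0=1\}$ of the following kind. The function $0\le\omega_0\le1$ is smooth and depends on finitely many coefficients. The suprema $\bar A_w$ of $A_w$ over its support, and over $x,y$, satisfy

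$$\Big(\sum_w\bar A_w^2\Big)^{1/2}\le\Big(\sum_w\bar A_w^q\Big)^{1/q}\le Ce^{-4\lambda n}\tag{14}$$

for some $\lambda>0$. By Lemma 1(c) this holds for open as well as closed words of length $n$. Taking $q=2$ covers all shapes. We work with one $\omega_0$.

Let $K\to\infty$ through powers of two, let $k\in[K/2,4K]$, and set

$$r=\lfloor(\log\log K)^{3/2}\rfloor,\qquad\eta=e^{-(\log K)^{1/3}},\qquad D=\lceil\eta^{-3}\rceil .$$

Then $C^r$, $D$ and $\varrho_D^{-1}$ are $K^{o(1)}$, while $r^{C\sqrt r}=(\log K)^{o(1)}$.

For each pair of distinct corners of period at most $r$ on one obstacle, take a smooth cutoff that vanishes at angular distances below $2\eta$ and equals $1$ above $4\eta$. Let $\omega\in[0,1]$ be the product of these cutoffs and $\omega_0$. Its derivatives are $K^{o(1)}$. By Proposition 3 and the Borel–Cantelli lemma, almost every shape with $\omega_0=1$ has $\omega=1$ for all large $K$.

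Write $\nabla$ for the gradient in the coefficients of index at most $D$.

**Lemma 4.** *Let $\Phi$ be a signed sum of lengths of trajectories with $O(\log K)$ vertices altogether. Any open ones have the same end points $x,y$.*

*(a) Suppose a reflection point is at angular distance at least $\eta$ from all end points, and from all reflection points of the opposite sign, on its obstacle. Then $|\nabla\Phi|\ge c_0$.*

*(b) Suppose $F$ and its derivatives are at most $F_0K^{o(1)}$, and $|\nabla\Phi|\ge c_0/2$ on the support of $F$. Then for each fixed $L$,*

$$|\mathbb E\,Fe^{it\Phi}|\le F_0K^{o(1)}|t|^{-L}.$$

*Proof.* (a) Let $\alpha_0$ be the angle of the point. Vary its obstacle by the Fejér kernel

$$G(\alpha_0+t)=\Big(\frac{\sin(Dt/2)}{D\sin(t/2)}\Big)^2.$$

It is nonnegative and equals $1$ at $\alpha_0$, and $|G|+|G'|\le C\eta$ at distance at least $\eta$. Its coefficient vector has norm at most $1$. By Lemma 1(b), the variation of $\Phi$ has modulus at least $2c_0-C\eta\log K\ge c_0$.

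(b) Integrate by parts $L$ times with $(it|\nabla\Phi|^2)^{-1}\nabla\Phi\cdot\nabla$. There are no boundary terms. The number of variables and the derivatives of $\Phi$ are $K^{o(1)}$. Derivatives of the density of order at most $L$ have $L^1$ norm $O(\varrho_D^{-L})=K^{o(1)}$. ∎

Fix $m$, and let $f_w$ be either $a_{w,m}$ or $\ell_wa_{w,m}$. Consider

$$Z=\sum_{w\in\mathcal W}f_we^{ik\ell_w}.$$

Here $\mathcal W$ is a nonrandom set of words of length $n$, either all closed or all open with the same end points.

**Lemma 5.** *For positive integers $p$ with $np=O(\log K)$,*

$$\mathbb E\,\omega|Z|^{2p}\le\Big(Cn^C\,\Theta\sum_{\mathcal W}\bar A_w^2\Big)^p+O(K^{-\infty}),\tag{15}$$

*where $\Theta=(np+2)^{2\lceil n/r\rceil}$. For closed words with $n\le r$ one may take $\Theta=2np$.*

*Proof.* Expand $|Z|^{2p}$ over pairs $\mathbf u,\mathbf v$ of $p$-tuples of words. Write $f_{\mathbf u}$ for the product of the amplitudes and $\Phi$ for the difference of the total lengths. Split each term by a smooth function of $|\nabla\Phi|^2$ into parts supported in $|\nabla\Phi|\ge c_0/2$ and in $|\nabla\Phi|<c_0$.

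The number and the size of the terms are at most $C^{np}=K^{O(1)}$. By Lemma 4(b), the first parts contribute $O(K^{-\infty})$.

We bound the second parts at each fixed shape. The relation $|\nabla\Phi|<c_0$ is symmetric in $\mathbf u,\mathbf v$, and $2|f_{\mathbf u}f_{\mathbf v}|\le|f_{\mathbf u}|^2+|f_{\mathbf v}|^2$. So it suffices to show that each $\mathbf u$ has at most $\Theta^p$ partners $\mathbf v$.

By Lemma 4(a), each vertex of a partner is within angular distance $\eta$ of one of the at most $np+2$ vertices of $\mathbf u$. Cut each word of $\mathbf v$ into $\lceil n/r\rceil$ blocks of length at most $r$. By Lemma 1(d), a block is determined by specifying vertices of $\mathbf u$ near its first two vertices. This gives the first value of $\Theta$.

If the words are closed, $n\le r$ and $\omega\ne0$, the initial corner of each word of $\mathbf v$ must equal a corner of $\mathbf u$. That corner and an orientation determine the word, leaving at most $2np$ choices. ∎

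Now let $Z_n$ be the sum over all closed words of length $n$, or over all open words of length $n$ with given end points.

**Proposition 6.** *For almost every shape with $\omega_0=1$, all $B$ and $m$, and all sufficiently large $K$, the following hold uniformly in $k\in[K/2,4K]$ and $x,y$:*

$$|Z_n|\le e^{-\lambda n}\qquad(r<n\le B\log K),\tag{16}$$

$$|Z_n|\le Ce^{-\lambda n}(\log K)^{1-1/q}\qquad(n\le r,\ \text{closed words}).\tag{17}$$

*Proof.* Take $p=\lceil C_1(\log K)/n\rceil$. By (15) and Markov's inequality, the event that $\omega=1$ and

$$|Z|>e^{\lambda n}\Big[\Big(Cn^C\Theta\sum_{\mathcal W}\bar A_w^2\Big)^{1/2}+e^{-4\lambda n}\Big]\tag{18}$$

has probability at most $2e^{-2\lambda np}\le2K^{-2\lambda C_1}$.

For $n>r$ we have $\Theta\le(C\log K)^{4n/r}=e^{o(n)}$. By (14), the threshold in (18) is then at most $e^{-2\lambda n}$.

For $n\le r$, remove the $p$ closed words with the largest $\bar A_w$, or all of them if there are fewer. By Hölder's inequality they contribute at most $Cn^Cp^{1-1/q}\|\bar A\|_q$. Each remaining weight is at most $p^{-1/q}\|\bar A\|_q$, so

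$$\Big(\sum_{\rm rest}\bar A_w^2\Big)^{1/2}\le p^{1/2-1/q}\|\bar A\|_q .$$

Applying (18) to the rest, with $\Theta=2np$, gives the bound (17).

The first derivatives of $Z_n$ in $k,x,y$ are at most $K^{C(B)}$. It therefore suffices to check these estimates on a grid of $K^{C'(B)}$ points. For large $C_1$ the total probability of failure is $O(K^{-1})$. Apply the Borel–Cantelli lemma, and intersect over integers $B,m$. ∎

From now on $\gamma$ denotes a primitive periodic orbit without orientation, with length $\ell_\gamma$ and $n_\gamma$ reflections.

**Lemma 7.** *For almost every shape and all large $K$,*

$$\Big|\sum_{n_\gamma\le r}m_\gamma\ell_\gamma\Big|\ge K^{-1/2}$$

*for all integers $m_\gamma$ with $0<\sum|m_\gamma|\le(\log K)/r^2$.*

*Proof.* Call the sum $\Phi$. Different orbits have different corners, so Lemma 4(a) applies on the support of $\omega$. Esseen's concentration inequality and Lemma 4(b) with $L=2$ give

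$$\mathbb E\,\omega\,\mathbf 1_{|\Phi|\le K^{-1/2}}\le CK^{-1/2}\int_{|t|\le K^{1/2}}|\mathbb E\,\omega e^{it\Phi}|\,dt\le K^{-1/2+o(1)}.$$

There are at most $(C^r)^{(\log K)/r^2}=K^{o(1)}$ integer vectors. The Borel–Cantelli lemma applies. ∎

## 6. Time Delay Correlation Function

Let $g_\gamma=1$ if $\gamma$ is its own time reverse, and $g_\gamma=2$ otherwise. The periodic orbit sum truncated at $n$ reflections is

$$Q^{(n)}(k)=\sum_{\gamma}\ \sum_{1\le j\le n/n_\gamma}\beta_{\gamma j}\cos(jk\ell_\gamma),\qquad\beta_{\gamma j}=\frac{2g_\gamma\ell_\gamma(-1)^{jn_\gamma}}{|\det(I-P_\gamma^j)|^{1/2}}.$$

**Theorem 1.** *For almost every configuration (3) there is $c>0$ such that*

$$Q_{fl}(k)=Q^{(n)}(k)+O(e^{-cn})$$

*for all large real $k$ and all integers $n$ with $(\log\log k)^{3/2}\le n\le\log k$.*

*Proof.* Put $n_1=\lfloor B\log K\rfloor$ and take $L>\lambda B+2$ in Proposition 2. For $n\le r$ we have $\|T^n\|\le C^r=K^{o(1)}$. For $r<n\le n_1$ we use (9) and (16). Together with (8), this gives

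$$\|\mathcal M^n\|\le K^{C_2}e^{-\lambda n},\qquad n\le n_1,$$

for large $K$, with $C_2$ independent of $B$. Choose $B\ge2$ so large that $K^{C_2}\le e^{\lambda n_1/2}$. By submultiplicativity, $\|\mathcal M^n\|\le K^{C_2}e^{-\lambda n/2}$ for every $n$. Hence (6) becomes

$$\sigma_{fl}(k)=\text{const}+\frac1\pi\operatorname{Im}\sum_{n\ge2}\frac{\operatorname{tr}\mathcal M^n}{n}.$$

By continuity, the constant is the same for all large $k$.

The trace norms of $\mathcal M$ and $\partial_k\mathcal M$ are polynomially bounded. After increasing $B$, the terms with $n>n_1$ therefore contribute $O(K^{-1})$, both to this series and to its derivative.

Insert (10) in the other terms. By Proposition 6, the amplitudes with $m\ge1$ contribute $O(K^{-1}\log K)$. The leading amplitudes of words longer than $n\ge r$ contribute $O(e^{-\lambda n})$. The $j$-th repetition of $\gamma$ corresponds to $g_\gamma n_\gamma$ closed words. So, for $r\le n\le n_1$ and $k\in[K/2,4K]$,

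$$Q_{fl}(k)=Q^{(n)}(k)+O(e^{-\lambda n}+K^{-1/2}),\tag{19}$$

$$\sigma_{fl}(k)=\text{const}+\sum_{jn_\gamma\le n}\frac{\beta_{\gamma j}}{2\pi j\ell_\gamma}\sin(jk\ell_\gamma)+O(e^{-\lambda n}+K^{-1/2}).\tag{20}$$

Choosing $K\le k<2K$ proves the theorem. ∎

We now average over the wave number, keeping the shape fixed. Let $\langle\cdot\rangle$ denote the mean over $k\in[k_0,2k_0]$. With independent uniform angles $\vartheta_\gamma$, define the stationary process

$$Q^*(t)=\sum_\gamma\sum_{j\ge1}\beta_{\gamma j}\cos j(\vartheta_\gamma+t\ell_\gamma).$$

The summands indexed by $\gamma$ are independent, centred and bounded by $C\ell_\gamma\Lambda_\gamma^{-1/2}$. These bounds are square summable because $\delta<1$. By Hoeffding's inequality, $Q^*(t)$ is sub-Gaussian and its truncations converge in every $L^p$, $p<\infty$.

**Theorem 2.** *The following hold for almost every configuration (3).*

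*(a) Let $\varepsilon_1,\dots,\varepsilon_s$ be real and let $k$ be uniform in $[k_0,2k_0]$. As $k_0\to\infty$, the vector $(Q_{fl}(k+\varepsilon_i))_i$ converges to $(Q^*(\varepsilon_i))_i$ in law and with all moments. In particular,*

$$C_Q(\varepsilon):=\lim_{k_0\to\infty}\Big\langle Q_{fl}\big(k+\tfrac\varepsilon2\big)Q_{fl}\big(k-\tfrac\varepsilon2\big)\Big\rangle=\sum_\gamma\sum_{j\ge1}\frac{2g_\gamma^2\ell_\gamma^2\cos(j\varepsilon\ell_\gamma)}{|\det(I-P_\gamma^j)|}.\tag{21}$$

*(b) With $\Gamma$ the classical escape rate, the difference*

$$C_Q(\varepsilon)-4\,\frac{\Gamma^2-\varepsilon^2}{(\Gamma^2+\varepsilon^2)^2}$$

*extends holomorphically to a neighbourhood of the closed strip $|\operatorname{Im}\varepsilon|\le\Gamma$.*

*Proof.* (a) Choose $K$ with $3K/4\le k_0<3K/2$. Expand a product of $s$ shifted copies of $Q^{(r)}$ into exponentials. The sum of the absolute values of the coefficients is $K^{o(1)}$. The frequencies are $\sum m_\gamma\ell_\gamma$ with $\sum|m_\gamma|\le sr$.

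By Lemma 7, the terms with $(m_\gamma)\ne0$ have total mean $O(K^{-1/2+o(1)})$. The other terms give exactly the corresponding moment of the truncated $Q^*$. Thus all joint moments of $Q^{(r)}$ converge to those of $Q^*$. By (19), the same holds for $Q_{fl}$. A sub-Gaussian law is determined by its moments, so convergence in law follows.

(b) Put $z_w=e^{\Gamma\ell_w}/\Lambda_w$. The corresponding pressure is zero, so $z_w$ is comparable to the Gibbs measure of the cylinder of $w$. Consequently

$$\sum_{W_n}z_w\le C,\qquad\max_{W_n}z_w\le Ce^{-cn}.$$

We make three changes in (21):

* omit the repetitions $j\ge2$;
* replace $|\det(I-P_\gamma)|$ by $\Lambda_\gamma$;
* replace $g_\gamma^2$ by $2g_\gamma$.

Each changes (21) by a series that converges absolutely in a strip wider than $|\operatorname{Im}\varepsilon|\le\Gamma$. For the first, use the bound on $\max z_w$. For the second, the relative error is $O(e^{-cn_\gamma})$. The third affects only self-reversed orbits. Read from a turning point, such a word is determined by its first half. The weights of the first halves have bounded sum, and the second half supplies a factor $Ce^{-cn/2}$.

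What remains is $2F(i\varepsilon)+2F(-i\varepsilon)$, where

$$F(s)=\sum_\gamma g_\gamma\ell_\gamma^2\,\frac{e^{s\ell_\gamma}}{\Lambda_\gamma}.$$

Up to repetitions, $F=(\log\zeta)''$ with $\zeta(s)=\prod_\gamma(1-e^{s\ell_\gamma}/\Lambda_\gamma)^{-g_\gamma}$. By Lemma 7 the lengths are rationally independent, so the flow is weak mixing. The theorem of Parry and Pollicott [20, Ch. 6] then states that $\zeta$ is holomorphic and nonzero near $\operatorname{Re}s\le\Gamma$, except for a simple pole at $s=\Gamma$. Therefore $F(s)-(\Gamma-s)^{-2}$ is holomorphic there. Finally,

$$\frac2{(\Gamma-i\varepsilon)^2}+\frac2{(\Gamma+i\varepsilon)^2}=4\,\frac{\Gamma^2-\varepsilon^2}{(\Gamma^2+\varepsilon^2)^2}.\qquad∎$$

Thus both the shape and the coefficient in (1) are recovered from the wave equation. The regular part of $C_Q$ depends on the short orbits and need not be small.

## 7. Extreme Delays and the Weyl Law

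By Theorem 2, $Q_{fl}$ is of order one at most wave numbers. Its largest values are governed by the dimension of the trapped set.

**Theorem 3.** *For almost every configuration (3), the following hold for each of the four functions $f=\pm Q_{fl},\ \pm\sigma_{fl}$. If $\delta>1/2$, then*

$$\max_{k_0\le k\le2k_0}f(k)=(\log k_0)^{1-\frac1{2\delta}+o(1)},\qquad k_0\to\infty.$$

*If $\delta=1/2$, then $|f(k)|\le(\log k)^{o(1)}$. If $\delta<1/2$, then $f$ is bounded as $k\to\infty$.*

*Proof.* Use (19) and (20) with $n=r$, and sum (17). This gives $f(k)=O((\log k)^{1-1/q})$ for every rational $q\in[1,2]$ with $q>2\delta$. All the upper bounds follow.

For the lower bound, let $\delta>1/2$, fix $0<t<1$, and choose $K$ as in the proof of Theorem 2. Let $\mathcal G$ be the set of orbits with $\Lambda_\gamma\le(\log K)^{t/\delta}$. Then $|\mathcal G|=(\log K)^{t+o(1)}$, and these orbits have $n_\gamma\le C\log\log K\le r$. Consider the nonnegative Riesz products

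$$\Pi_\pm(k)=\prod_{\gamma\in\mathcal G}\big(1\pm(-1)^{n_\gamma}\cos k\ell_\gamma\big).$$

Expand $\Pi_\pm$ and $\Pi_\pm Q^{(r)}$ into exponentials. The sum of the absolute values of the coefficients is at most $2^{|\mathcal G|}C^r=K^{o(1)}$. Each frequency has $\sum|m_\gamma|\le|\mathcal G|+r\le(\log K)/r^2$. So Lemma 7 gives

$$\langle\Pi_\pm\rangle=1+o(1),\qquad\langle\pm\Pi_\pm Q^{(r)}\rangle=\frac12\sum_{\gamma\in\mathcal G}|\beta_{\gamma1}|+o(1).$$

The last sum is at least

$$c\,|\mathcal G|\,(\log K)^{-t/(2\delta)}=(\log K)^{t(1-\frac1{2\delta})+o(1)}.$$

A maximum is at least a weighted mean. Using (19) and letting $t\to1$ proves the assertion for $\pm Q_{fl}$. For $\pm\sigma_{fl}$, replace the cosines in $\Pi_\pm$ by sines and use (20). ∎

By (5), Theorem 3 determines the order of the remainder in the two-term Weyl law. It also shows that, for almost every configuration, $\sigma$ is strictly decreasing at large $k$. Monotonicity under mild trapping was observed numerically in [8].

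## 8. Summary

For almost every planar no-eclipse configuration in the model (3), we have derived the high-frequency statistics of the time delay from the Helmholtz equation. A short periodic orbit sum gives the fluctuating delay pointwise, even when the full sum does not converge absolutely. The diagonal approximation is exact in the limit. The leading singular part of the correlation function is the random matrix expression of [2], with the classical escape rate as its width, in agreement with the conjecture of [3]. For $\delta>1/2$, the extreme delays and the Weyl remainder have order $(\log k)^{1-1/(2\delta)+o(1)}$.

The proofs do not apply to a prescribed shape, such as three exact discs. We have also made no assertion about the positions of individual resonances.
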